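\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}

\usepackage{amsmath,amssymb,mathtools,pifont}

\def\D{{\mathcal D}}
\def\H{{\mathcal H}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\cL{{\mathcal L}}
\def\cJ{{\mathcal J}}
\def\cR{{\mathcal R}}
\def\fA{{\mathfrak A}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\rC{\mathbb{C}}
\def\cE{\mathbb{E}}
\def\Id{\mathbb{I}}
\def\rL{{\mathrm L}}
\def\pX{{\mathbf X}}
\def\pY{{\mathbf Y}}
\def\pZ{{\mathbf Z}}
\def\bgamma{{\boldsymbol \gamma}}
\def\id{{\mathrm{id}}}
\DeclareMathOperator{\tr}{Tr}
\allowdisplaybreaks

\begin{document}
\sloppy

\title{Quantum Markov Decision Processes with Memory: Verification Theorem and Asymptotically Tight Memory Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the verification theorem of Saldi, Sanjari, and Y\"uksel for finite-dimensional discounted quantum Markov decision processes (q-MDPs) to controllers whose memory can be entangled with the state. First, we treat all policy classes that preserve an algebra of state observables; these include the unconstrained, open-loop, and classical-state-preserving classes. For each such class and each memory budget, finite or not, we establish a dynamic programming principle and the existence of an optimal policy. If the action space has dimension at least two, then Markov policies are optimal in all models only for the unconstrained class. Next, we quantify the memory that is needed in their place. For classical-state-preserving policies, $t\log_2(|\sX||\sA|)$ qubits at time $t$ always suffice, where $|\sX|$ and $|\sA|$ are the state and action dimensions. Conversely, for each $\delta\in(0,1)$ and all sufficiently large $|\sX|$ and $|\sA|$, we construct one model, independent of the discount factor and with costs in $[0,1]$, whose optimal cost is zero but in which a controller holding at most a fraction $1-\delta$ of these qubits at a time $t\ge1$ pays at least $1-\delta$ at that time. Finally, we obtain the exact worst-case loss caused by a memory constraint, in the limit of large dimensions, for classical-state-preserving and for open-loop policies.
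\end{abstract}

\section{Introduction}\label{sec-intro}

In this paper, we ask how much of the past an optimal controller of a quantum Markov decision process (q-MDP) has to store. We answer this question, in the worst case over models of large dimension, for the unconstrained, classical-state-preserving, and open-loop policies of Saldi, Sanjari, and Y\"uksel \cite{SSY25}.

For a classical discounted MDP with finitely many states and actions, the past can be forgotten. Under partial observations it cannot, but the belief summarizes it. For a fixed model with discount factor $\beta$, the standard quantization of the belief achieves normalized loss $\varepsilon$ with $O(\log\frac{1}{\varepsilon(1-\beta)})$ bits. Finite memory is nearly optimal even for the long-run average criterion \cite{CSZ22}. The quantum models of \cite{BaBaAa14,YiYi18} also have classical controllers, since actions and observations are classical there.

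The q-MDPs of \cite{SSY25} differ in that the policy itself is a sequence of quantum channels. The verification theorem \cite[Theorem 3.1]{SSY25} identifies the optimal value with the fixed point of a dynamic programming operator and shows that a Markov policy attains it. Two features limit its scope. Its policies are unconstrained, so they may overwrite the state with a ground state of the cost operator. Moreover, the history available to them is a tensor product of past density operators, which carries no correlation with the present state. The companion paper \cite{SSY24} removes the first limitation. It establishes dynamic programming for open-loop and classical-state-preserving policies and, under an additional assumption, the optimality of stationary ones. However, it optimizes over Markov policies only. Thus neither paper determines what a constrained controller gains by keeping a record of its interaction with the system.

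Controllers with such records are known as quantum strategies or combs \cite{GuWa07,CDP09}. The memory needed to implement a prescribed comb is studied in \cite{BDPS12}. Recent works consider the compression of a prescribed agent \cite{SuEl26}, memory limits for a delayed controlled operation \cite{LiHa26}, and the value of quantum memory in predicting a source \cite{GeFi26}. In our problem the behavior of the controller is not prescribed, so a lower bound has to apply to every policy with a small cost.

The works closest to our lower bound concern a single test. Ballester, Wehner, and Winter \cite{BWW08} showed that answering a delayed question with certainty may require storing an entire quantum input; see \cite{BRW18} for the related problem of compressing measurements. Aharonov et al.\ \cite{AHL14} used quantum expanders to test many Bell pairs with constant communication. Anshu et al.\ \cite{ABHHT26} constructed expanders of depth one and turned that test into a streaming test with constant memory. We use an expander of this kind, and we do not claim its existence as new. Our task is to obtain a time-invariant model that tests the controller at every stage without consuming what it has stored, that is sound although the controller can act on every register of the state, and that forces both the largest possible memory rate and the largest possible cost, up to an arbitrarily small $\delta$.

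\subsection{Contributions}
All state and action spaces below are finite dimensional, and costs are normalized to $[0,1]$.
\begin{itemize}
\item[\ding{43}] In Section~\ref{sec-ver}, we prove a verification theorem for every preserved algebra and every memory budget (see Theorem~\ref{verification}). The theorem of \cite{SSY25} is the case of the trivial algebra and no memory. When $|\sA|\ge2$, we also show that the sufficiency of Markov policies extends to no other algebra (see Proposition~\ref{markov}).
\item[\ding{43}] In Section~\ref{sec-approx}, we bound the loss of finite-memory policies (see Theorem~\ref{upper}) and prove our main result, a converse for classical-state-preserving policies in sufficiently large dimensions (see Theorem~\ref{lower}). In one fixed model, near optimality requires a number of qubits proportional to the effective horizon $1/(1-\beta)$, in contrast with the logarithmic number of bits above.
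\item[\ding{43}] In Section~\ref{sec-open}, we treat open-loop policies, for which a given memory lasts about twice as long (see Theorem~\ref{open}); here the worst-case model depends on the horizon. We then compute the worst-case loss of the three classes as both dimensions tend to infinity (see Corollary~\ref{worst}).
\end{itemize}

\section{Quantum Markov Decision Processes with Memory}\label{sec-model}

In this section, we fix the notation and add a memory to the model of \cite{SSY25}.

\subsection{Quantum Systems}
We follow the terminology of \cite{Wat18}. For a finite-dimensional Hilbert space $\H$, let $\cL(\H)$ and $\D(\H)$ denote its linear operators and its density operators. We write $\langle A,B\rangle=\tr(A^\dag B)$, and $\|\cdot\|$ is the corresponding Hilbert--Schmidt norm. The adjoint of a channel $\gamma$ is $\gamma^\dag$. The Pauli matrices are $\pX,\pY,\pZ$, and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. A Bell pair is the state $(|00\rangle+|11\rangle)/\sqrt2$. If $|\Psi\rangle$ is a product of Bell pairs, then $(P\otimes\Id)|\Psi\rangle=(\Id\otimes P^{\top})|\Psi\rangle$ for every operator $P$ on their first halves. Finally, $[m]=\{1,\ldots,m\}$.

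\subsection{A General Formulation}
Let $\H_\sX$ and $\H_\sA$ have dimensions $|\sX|$ and $|\sA|$, and fix an orthonormal basis $\{|x\rangle\}$ of $\H_\sX$. A q-MDP consists of a channel $\N$ from $\H_\sX\otimes\H_\sA$ to $\H_\sX$ and a Hermitian cost operator $c$ on $\H_\sX\otimes\H_\sA$. After an affine change of the cost, we may assume that $0\le c\le\Id$. The discount factor is $\beta\in(0,1)$.

A class of policies is specified by a $*$-subalgebra $\fA\subset\cL(\H_\sX)$ containing $\Id$. It consists of the observables that the controller must leave unchanged. Let $\fA'$ be its commutant, and define
$$
\kappa\coloneqq|\sA|\,\dim\fA'.
$$

\begin{definition}\label{rule}
A decision rule from a memory $\M$ to a memory $\M'$, both finite-dimensional Hilbert spaces, is a channel $\gamma$ from $\H_\sX\otimes\M$ to $\H_\sX\otimes\H_\sA\otimes\M'$ such that $\gamma^\dag(f\otimes\Id)=f\otimes\Id$ for all $f\in\fA$. A policy is a sequence $\bgamma=\{\gamma_t\}$ of decision rules from $\M_t$ to $\M_{t+1}$. For $D\in\{1,2,\ldots,\infty\}$, let $\Gamma_D$ be the set of policies with $\dim\M_t\le D$ for all $t$. Elements of $\Gamma_1$ are called Markov.
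\end{definition}

When $D=1$, the following choices recover the classes of \cite{SSY25}, and we use the same names for every $D$.
\begin{itemize}
\item[\ding{43}] \textbf{Unconstrained policies}: $\fA=\rC\Id$. Every channel is a decision rule.
\item[\ding{43}] \textbf{Classical-state-preserving policies}: $\fA$ is the algebra of diagonal matrices, and $\kappa=|\sX||\sA|$. Without memory, the constraint is equivalent to $\tr_\sA\gamma(|x\rangle\langle x|)=|x\rangle\langle x|$ for all $x$. Indeed, a positive operator with the same diagonal as $|x\rangle\langle x|$ equals $|x\rangle\langle x|$; apply this to $\tr_\sA\gamma(|x\rangle\langle x|)$ and to $\gamma^\dag(|x\rangle\langle x|\otimes\Id)$.
\item[\ding{43}] \textbf{Open-loop policies}: $\fA=\cL(\H_\sX)$, and $\kappa=|\sA|$. Without memory, the constraint is $\tr_\sA\circ\gamma=\id$.
\end{itemize}

Given $\omega_0\in\D(\H_\sX\otimes\M_0)$, the process and its cost are
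$$
\sigma_t=\gamma_t(\omega_t),\qquad \omega_{t+1}=(\N\otimes\id)(\sigma_t),\qquad V(\bgamma,\omega_0)=\sum_{t=0}^\infty\beta^t\langle c,\sigma_t\rangle,
$$
where $c$ acts as the identity on the memory. As in \cite{SSY25}, evaluating the cost does not disturb the process. Equivalently, $(1-\beta)V$ is the expected outcome of one measurement of $c$ at an independent geometric time. We set $V_D^*(\omega_0)\coloneqq\inf_{\bgamma\in\Gamma_D}V(\bgamma,\omega_0)$. An initial state denoted by $\rho_0$ always lies in $\D(\H_\sX)$, so that $\M_0=\rC$.

The history-dependent policies of \cite{SSY25} receive the product of the past density operators as an extra input. Once $\rho_0$ and the policy are fixed, this input is a known ancilla and can be absorbed into the channel. Hence the optimal value in \cite{SSY25} is $V_1^*$ for $\fA=\rC\Id$.

The next structural result is proved in the appendix. Part (ii) is a version of the usual dimension bound for purified strategies \cite{GuWa07,CDP09}.

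\begin{proposition}\label{structure}
{\rm(i)} A channel is a decision rule if and only if its Kraus operators lie in $\fA'\otimes\cL(\M,\H_\sA\otimes\M')$.
{\rm(ii)} Every decision rule from $\M$ is an isometric decision rule from $\M$ to $\rC^{\kappa\dim\M}$, followed by a channel on the memory alone.
\end{proposition}

\section{A Verification Theorem for q-MDPs with Memory}\label{sec-ver}

Let $\Omega_D$ be the disjoint union of the sets $\D(\H_\sX\otimes\rC^k)$ over the positive integers $k\le D$. For a bounded function $V$ on $\Omega_D$, define
\begin{equation}\label{bellman}
\rL_DV(\omega)\coloneqq\inf_{\gamma}\Big[\langle c,\gamma(\omega)\rangle+\beta\,V\big((\N\otimes\id)\gamma(\omega)\big)\Big],
\end{equation}
where $\gamma$ ranges over the decision rules from the memory of $\omega$ to any $\rC^{k'}$ with $k'\le D$. For $D=\infty$, neither $\Omega_D$ nor this set of rules is compact, and Proposition~\ref{structure} takes the place of compactness.

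\begin{theorem}\label{verification}
Let $\fA$ and $D\in\{1,2,\ldots,\infty\}$ be arbitrary.
\begin{itemize}
\item[\rm(i)] $V_D^*$ is the unique bounded fixed point of $\rL_D$, and it is continuous on each component of $\Omega_D$.
\item[\rm(ii)] For $V=V_D^*$, the infimum in \eqref{bellman} is attained. A policy in $\Gamma_D$ is optimal for $\omega_0$ if and only if $\gamma_t$ attains it at $\omega_t$ for every $t$. In particular, an optimal policy exists.
\item[\rm(iii)] For $D=\infty$ and any $\rho_0$, some optimal policy consists of isometries and has $\dim\M_t=\kappa^t$ for all $t$.
\end{itemize}
\end{theorem}

\begin{proof}
The operator $\rL_D$ is a $\beta$-contraction in the sup-norm. A policy is a first decision rule followed by an arbitrary policy for the resulting state, and so $V_D^*=\rL_DV_D^*$. Each $V(\bgamma,\cdot)$ is $(1-\beta)^{-1}$-Lipschitz in the trace norm, and so is their infimum. This gives (i).

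If $D<\infty$, the rules in \eqref{bellman} form a finite union of compact sets, and the infimum is attained by continuity. Let $D=\infty$. A channel $\cR$ on the memory can be absorbed into the first rule of any policy, so
$$
V_\infty^*\big((\id\otimes\cR)\omega\big)\ge V_\infty^*(\omega).
$$
Such a channel commutes with $\N\otimes\id$ and does not affect the current cost. By Proposition~\ref{structure}(ii), we may therefore restrict the infimum to isometric rules from $\rC^k$ to $\rC^{\kappa k}$. These form a compact set, so one of them attains it.

Finally, for any $\bgamma\in\Gamma_D$,
$$
V(\bgamma,\omega_0)-V_D^*(\omega_0)=\sum_{t=0}^\infty\beta^t\big[\langle c,\sigma_t\rangle+\beta V_D^*(\omega_{t+1})-V_D^*(\omega_t)\big].
$$
Each term is nonnegative by (i), and it vanishes exactly when $\gamma_t$ is a minimizer. Choosing minimizers recursively yields (ii), and choosing the isometric ones yields (iii).
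\end{proof}

For $D=1$, Theorem~\ref{verification} contains \cite[Theorem 3.1]{SSY25} and the two dynamic programming theorems of \cite{SSY24}. It remains to compare different values of $D$. The following result, proved in the appendix, says that the Markov conclusion of \cite{SSY25} is special to unconstrained policies.

\begin{proposition}\label{markov}
Let $|\sA|\ge2$ and fix $\beta$. We have $V_1^*(\rho_0)=V_\infty^*(\rho_0)$ for all $(\N,c,\rho_0)$ if and only if $\fA=\rC\Id$. In that case, both values equal $\lambda_{\min}(c)/(1-\beta)$.
\end{proposition}

\section{Finite-Memory Approximations of q-MDPs}\label{sec-approx}

In this section, we study the normalized loss
$$
\Delta_D\coloneqq(1-\beta)\big(V_D^*(\rho_0)-V_\infty^*(\rho_0)\big),\qquad D<\infty.
$$
One way to respect a memory constraint is to store everything until the memory is full and then to give up.

\begin{theorem}\label{upper}
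For every $\fA$ with $\kappa\ge2$ and every $(\N,c,\rho_0)$, we have $\Delta_D\le\beta^{\lfloor\log_\kappa D\rfloor+1}$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log_\kappa D\rfloor$. Follow the policy of Theorem~\ref{verification}(iii) at stages $0,\ldots,k$, but discard the memory produced at stage $k$. Afterwards, append a fixed action. This policy is in $\Gamma_D$, and its costs at stages $0,\ldots,k$ are those of the optimal policy. Each later stage costs at most $1$.
\end{proof}

Our main result is that, for classical-state-preserving policies in large dimensions, essentially nothing better can be guaranteed.

\begin{theorem}\label{lower}
Consider classical-state-preserving policies, so that $\kappa=|\sX||\sA|$. For every $\delta\in(0,1)$, there is $d(\delta)$ such that, whenever $|\sX|,|\sA|\ge d(\delta)$, there exist $\N$, $0\le c\le\Id$, and $\rho_0$, none of which depends on $\beta$, with the following properties.
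\begin{itemize}
\item[\rm(i)] Some policy has $\langle c,\sigma_t\rangle=0$ for all $t$.
\item[\rm(ii)] For every policy and every $t\ge1$,
$$
\dim\M_t\le\kappa^{(1-\delta)t}\quad\Longrightarrow\quad\langle c,\sigma_t\rangle\ge1-\delta.
$$
This remains true if the controller also has a classical register of any finite size that is not counted in $\dim\M_t$.
\end{itemize}
Consequently, for all $\beta\in(0,1)$ and all finite $D$, with $\tau=\log_\kappa D$,
\begin{equation}\label{sandwich}
(1-\delta)\,\beta^{\lfloor\tau/(1-\delta)\rfloor+1}\le\Delta_D\le\beta^{\lfloor\tau\rfloor+1}.
\end{equation}
\end{theorem}

Solving \eqref{sandwich} for $D$ gives the memory needed for a prescribed accuracy.

\begin{corollary}\label{qubits}
In the model of Theorem~\ref{lower}, let $D_\varepsilon$ be the least $D$ with $\Delta_D\le\varepsilon$, where $0<\varepsilon<1-\delta$. Then
$$
(1-\delta)\left(\frac{\log((1-\delta)/\varepsilon)}{\log(1/\beta)}-1\right)\le\log_\kappa D_\varepsilon\le\frac{\log(1/\varepsilon)}{\log(1/\beta)}.
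$$
Moreover, the optimal average cost is $0$, while every policy with bounded memory has average cost at least $1-\delta$.
\end{corollary}

The last assertion follows directly from Theorem~\ref{lower}(i) and (ii). The rest of this section proves the theorem. The model measures incoming qubits in a secret way, and at each stage it asks the controller to predict the result of a randomly chosen measurement on all qubits received so far.

\subsection{Four Observables and a Prediction Bound}\label{sec-obs}
On $N\ge1$ qubits, define the Hermitian unitaries
\begin{align*}
O_1&=\sum_{r\in\{0,1\}^N}(-1)^{r_1r_2+\cdots+r_{N-1}r_N}|r\rangle\langle r|, & O_2&=\Big(\frac{\pX+\pZ}{\sqrt2}\Big)^{\otimes N},\\
O_3&=\Big(\frac{\pY+\pZ}{\sqrt2}\Big)^{\otimes N}, & O_4&=\Id^{\otimes(N-1)}\otimes\pZ.
\end{align*}
For $N=0$, put $O_q=1$. Each $O_q$ can be measured in one pass by an automaton with two bits $(b,\ell)$, initially zero. Automaton $q$ measures each arriving qubit with $\pZ$ if $q\in\{1,4\}$, with $(\pX+\pZ)/\sqrt2$ if $q=2$, and with $(\pY+\pZ)/\sqrt2$ if $q=3$. On outcome $(-1)^r$, it sets, modulo two,
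$$
(b,\ell)\leftarrow
\begin{cases}
(b+\ell r,\,r)&q=1,\\
(b+r,\,r)&q=2,3,\\
(r,\,r)&q=4.
\end{cases}
$$
The automata do not depend on $N$. After $N$ qubits, the value $b$ has measurement operator $(\Id+(-1)^bO_q)/2$.

The four observables have a spectral gap that is uniform in $N$; compare \cite{GrEi08,ABHHT26}. The proof, given in the appendix, adapts to Pauli strings the ping-pong argument used for relative property (T) in \cite{Sha99}.

\begin{proposition}\label{gap}
For every $N\ge1$ and every traceless operator $\xi$ on $N$ qubits, $\sum_{q=1}^4\|O_q\xi O_q-\xi\|^2\ge\|\xi\|^2/32$.
\end{proposition}

Now let $\H_R$ consist of $m$ streams of $N\ge1$ qubits each. For $q\in[4]^m$, $S\subset[m]$, and $y\in\{0,1\}^m$, define the projection
$$
P_y^{q,S}\coloneqq\bigotimes_{i\in S}\frac{\Id+(-1)^{y_i}O_{q_i}}{2}\otimes\bigotimes_{i\notin S}\Id.
$$
The next result, also proved in the appendix, bounds the probability of predicting these outcomes from a small memory. Put $\lambda\coloneqq1-2^{-11}$.

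\begin{proposition}\label{predict}
Let $q$ be uniform on $[4]^m$. Independently of $q$, let $S$ contain each $i\in[m]$ independently with probability $1/4$. Let $\omega\in\D(\H_R\otimes\M)$ with $\dim\M\le D$, and for each $q$ let $E_y^q\ge0$ be operators on $\M$ with $\sum_yE_y^q\le\Id$. Then, for all $\eta\in(0,1)$,
$$
\cE\sum_y\big\langle P_y^{q,S}\otimes E_y^q,\omega\big\rangle\le\Big(\lambda^{\eta m}+2^mD\,2^{-(1-\eta)mN}\Big)^{1/2}.
$$
\end{proposition}

\subsection{Construction of the q-MDP}\label{sec-constr}
Fix $m$ so large that
\begin{equation}\label{choice-m}
1/m\le\delta/2,\qquad\lambda^{\delta m/2}\le\delta^2/8.
\end{equation}
The model runs $m$ automata. Their types $\theta\in[4]^m$ and their bits $b,\ell\in\{0,1\}^m$ form the hidden variable $h=(\theta,b,\ell)$, which takes $16^m$ values.

A classical-state-preserving controller can copy the standard basis of every register. We therefore store $h$ in the Fourier basis, and protect it by an algebraic manipulation detection code in the sense of \cite{CDFPW08}. Take a prime $p\ge m16^m$, let $G=\mathbb Z_p^2$, and choose an injection $(h,j)\mapsto v(h,j)\in\mathbb Z_p$, where $j\in[m]$. The codewords are $g(h,j)\coloneqq(v(h,j),v(h,j)^2)$. They have the following property:
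\begin{equation}\label{sidon}
\text{if $u\in G\setminus\{0\}$, then $g+u$ is a codeword for at most one codeword $g$.}
\end{equation}
Indeed, $(v+u_1)^2=v^2+u_2$ has one solution if $u_1\ne0$, since $p$ is odd, and none if $u_1=0\ne u_2$. Let $\{|\hat g\rangle\}_{g\in G}$ be the Fourier basis of $\rC^G$. The characters of $G$ give a basis $\{W_u\}_{u\in G}$ of the diagonal matrices on $\rC^G$ with $W_u|\hat g\rangle=|\widehat{g+u}\rangle$.

The state consists of five registers: a flag qubit, a question $q\in[4]^m$, a correction $s\in\{0,1\}^m$, a secret register $\rC^G$, and $n_\sX$ data qubits for each of $m$ streams. The basis $\{|x\rangle\}$ is the product of their standard bases. The action consists of $m$ answer qubits and $n_\sA$ further data qubits for each stream. Take $n_\sX$ and $n_\sA$ as large as $|\sX|$ and $|\sA|$ permit; both are positive if $d(\delta)$ is large. With $n=n_\sX+n_\sA$, we have
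\begin{equation}\label{rate}
2^{mn}\ge\kappa/C,\qquad C\coloneqq2\cdot64^mp^2.
\end{equation}
Unused dimensions are harmless. We identify the state registers with the span of some of the vectors $|x\rangle$. This span is invariant under all decision rules, so the model can be extended arbitrarily outside it. We also precompose $\N$ and the cost with a channel from $\H_\sA$ onto the action registers that inverts an isometric embedding. That channel can be absorbed into the decision rules without changing their memory. We thus work with the listed registers only.

Let $\rho(h,s)$ be the state with flag $0$, a uniformly random question, correction $s$, all data qubits in $|+\rangle$, and secret $|\hat g\rangle$, where $g=g(h,j)$ and $j\in[m]$ is uniform and independent of the question. The components of the model are as follows.
\begin{itemize}
\item[\ding{43}] \textbf{Initial state}: $\rho_0$ is the average of $\rho((\theta,0,0),0)$ over $\theta\in[4]^m$.
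\item[\ding{43}] \textbf{Transition}: $\N$ measures the flag, and measures the secret in the Fourier basis. If the flag is $1$ or the secret is not a codeword, it outputs a fixed basis state with flag $1$. Otherwise, it decodes $h$ and feeds the $n$ data qubits of stream $i$, in a fixed order, to the $i$th automaton, which has type $\theta_i$. This updates $h$ to $h'$. It measures the answer qubits in the basis $|\pm\rangle$, with outcome $s'\in\{0,1\}^m$, where $0$ stands for $+$. It then discards its input and outputs $\rho(h',s')$.
\item[\ding{43}] \textbf{Cost}: $c=\Id-\Pi$, where $\Pi$ projects onto the following event. The flag is $0$, the secret is a codeword $g((\theta,b,\ell),j)$ in the Fourier basis, and the question $q$ and the answer $y$, read in the standard basis, satisfy $y_i=b_i$ whenever $q_i=\theta_i$.
\end{itemize}
At stage $t$, the bits $b_i$ tested by $c$ refer to the $N=nt$ qubits per stream received at stages $0,\ldots,t-1$.

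\subsection{Proof of Theorem~\ref{lower}}
We first describe how an arbitrary policy interacts with the secret. By Proposition~\ref{structure}(i), the Kraus operators of $\gamma_k$ are block diagonal in the basis $\{|x\rangle\}$. In particular, they cannot change the flag, the question, or the correction. On the block with flag $0$, question $q$, and correction $s$, they can be written as
$$
\sum_{u\in G}W_u\otimes K_l^{q,s,u},
$$
where $K_l^{q,s,u}$ acts on the state's data qubits and on $\M_k$, and also produces the action. Let $\cJ_k^{q,s,u}$ be the completely positive map with Kraus operators $\{K_l^{q,s,u}\}_l$.

The state $\omega_k$ is block diagonal with respect to the flag, $q$, $s$, and the Fourier basis of the secret. Both $\N$ and $c$ are unchanged by dephasing the secret in that basis. Hence $\gamma_k$ acts as the instrument $\{\cJ_k^{q,s,u}\}_u$, and outcome $u$ replaces the secret $g$ by $g+u$. \emph{This instrument does not depend on $g$.} We say that the controller tampers at stage $k$ if $u\ne0$.

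As long as there is no tampering, the flag remains $0$, and the automata influence later stages only through the secret. Therefore, on the event of no tampering before stage $t$, we may put the data qubits aside in $\H_R$ and run the automata on them just before stage $t$. In this deferred description, stages $0,\ldots,t-1$ make no reference to $\theta$.

\emph{Proof of (i).} The controller never touches the secret. We maintain the invariant that, after step (a) below, its memory holds a register that forms Bell pairs with $\H_R$. At stage $t$, it does the following.
\begin{itemize}
\item[(a)] If $t\ge1$, it reads $s$ and recalls the previous question $q^-$. For each $i$, it applies $(O_{q_i^-}^{\top})^{s_i}$ to the first $n(t-1)$ stored qubits of stream $i$.
\item[(b)] It reads and stores $q$. It applies the isometry $\sum_y(P_y^{q,[m]})^{\top}\otimes|y\rangle$ to its $nt$ stored qubits per stream, and outputs the new register as the answer.
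\item[(c)] It copies each data qubit of the state into a new memory qubit by a controlled-NOT gate. It prepares each data qubit of the action in a Bell pair with a new memory qubit.
\end{itemize}
These operations use the state only as a control in the standard basis, so they form a decision rule. By the invariant, $y_i$ agrees with the outcome of $O_{q_i}$ on stream $i$. This outcome is $b_i$ when $q_i=\theta_i$, so the cost is zero. When $\N$ measures the answer and obtains $s'$, the stored qubits undergo
$$
2^{-m/2}\sum_y(-1)^{s'\cdot y}(P_y^{q,[m]})^{\top}=2^{-m/2}\bigotimes_{i=1}^m(O_{q_i}^{\top})^{s_i'}.
$$
This is proportional to a unitary, which step (a) of the next stage undoes. Step (c) supplies the new Bell pairs, so the invariant is preserved.

\emph{Proof of (ii).} Fix a policy and $t\ge1$. Say that the controller passes if a measurement of $\Pi$ on $\sigma_t$ gives $1$. This has probability $1-\langle c,\sigma_t\rangle$.

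Suppose that the first tampering occurs at a stage $k\le t$. The index $j$ in the secret at stage $k$ was drawn afresh, and the instrument does not depend on it. Thus $j$ is still uniform given $k$, $h$, and $u$. By \eqref{sidon}, the shifted secret is a codeword with conditional probability at most $1/m$. If it is not a codeword, the cost is $1$ at stage $k$ and, because of the flag, at every later stage. Hence the probability of tampering by stage $t$ and passing is at most $1/m\le\delta/2$.

Now consider the event of no tampering at stages $0,\ldots,t$. In the deferred description, the maps $\cJ_k^{q,s,0}$ for $k<t$ and the measurements of the answers produce positive operators $\omega^s$ on $\H_R\otimes\M_t$. They are indexed by the correction $s$ at stage $t$, they satisfy $\sum_s\tr\omega^s\le1$, and they depend neither on $\theta$ nor on the question $q$ at stage $t$. Applying $\cJ_t^{q,s,0}$ with the state's data qubits in $|+\rangle$ and reading the answer defines operators $E_y^{q,s}\ge0$ on $\M_t$ with $\sum_yE_y^{q,s}\le\Id$. The set $S=\{i:\theta_i=q_i\}$ is independent of $q$ and has the law required in Proposition~\ref{predict}. The probability of passing without tampering is thus
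$$
\sum_s\cE\sum_y\big\langle P_y^{q,S}\otimes E_y^{q,s},\omega^s\big\rangle.
$$
Apply Proposition~\ref{predict} to each normalized $\omega^s$, with $N=nt$ and $\eta=\delta/2$. By \eqref{choice-m}, \eqref{rate}, and the bound on $\dim\M_t$, the square of this probability is at most
$$
\frac{\delta^2}{8}+2^m\kappa^{(1-\delta)t}\Big(\frac C\kappa\Big)^{(1-\delta/2)t}\le\frac{\delta^2}{8}+2^m\big(C\kappa^{-\delta/2}\big)^t.
$$
The constants $m$ and $C$ depend only on $\delta$. Choose $d(\delta)$ so that $C\kappa^{-\delta/2}\le2^{-m}\delta^2/8$. Then the right-hand side is at most $\delta^2/4$ for every $t\ge1$. Adding the two cases, the controller passes with probability at most $\delta$. If it has an additional classical register, we include the value of that register in the index $s$, and the argument is unchanged.

Finally, $V_\infty^*(\rho_0)=0$ by (i), and (ii) applies to a policy in $\Gamma_D$ at every $t>\tau/(1-\delta)$. Summing over these stages gives the left inequality in \eqref{sandwich}. The right one is Theorem~\ref{upper}. This completes the proof.

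\section{Open-loop Policies and Worst-Case Losses}\label{sec-open}

An open-loop controller receives nothing from the state, and this improves Theorem~\ref{upper}. Part (i) below uses the sequential generation of pure states \cite{SSVCW05}. Part (ii) is a repeated streaming test of Bell pairs, following the idea of \cite{AHL14,ABHHT26}.

\begin{theorem}\label{open}
Consider open-loop policies with $\kappa=|\sA|\ge2$.
\begin{itemize}
\item[\rm(i)] For every $(\N,c,\rho_0)$, we have $\Delta_D\le\beta^{2\lfloor\log_\kappa D\rfloor+1}$.
\item[\rm(ii)] For every $\delta\in(0,1)$ and integer $T\ge1$, there is $d(\delta,T)$ such that, whenever $|\sX|,|\sA|\ge d(\delta,T)$, some $(\N,c,\rho_0)$ satisfies $\Delta_D\ge(1-\delta)\beta^{2T-1}$ for all $\beta$ and all $D\le\kappa^{(1-\delta)T}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $H=2\lfloor\log_\kappa D\rfloor+1$. By Proposition~\ref{structure}(i), the rules act as the identity on $\H_\sX$. The discounted cost of the first $H$ stages is therefore a linear function of the joint state in which the first $H$ actions are prepared. Let the pure state $|\psi\rangle$ minimize this function over $\D(\H_\sA^{\otimes H})$. For $0\le k\le H$, let $\M_k$ be the support of its marginal on the last $H-k$ factors. Then
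$$
\dim\M_k\le\kappa^{\min(k,H-k)}\le D,\qquad\M_k\subset\H_\sA\otimes\M_{k+1}\quad(k<H).
$$
These inclusions are isometric decision rules that emit $|\psi\rangle$. The remaining stages contribute at most $\beta^H/(1-\beta)$.

(ii) Take $m$ as in \eqref{choice-m} and the largest $n$ with $2^{mn}\le\kappa$. The action has $n$ qubits for each of $m$ streams, and unused dimensions are treated as in Section~\ref{sec-constr}. The state stores, in the standard basis, a clock in $\{0,\ldots,2T\}$, a uniformly drawn $\theta\in[4]^m$, and two automata of type $\theta_i$ for each stream $i$. The clock and the automata start at zero. The first $T$ actions are fed to the first automata, with result $b$. The next $T$ actions are fed to the second automata, which measure the transposed single-qubit observables, with result $b'$. The state is frozen once the clock reaches $2T$. Let $c=\N^\dag(Q)$, where $Q$ projects onto the event that the clock is $2T$ and $b\ne b'$.

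Sending the first halves of $mnT$ Bell pairs, and then the second halves in the same order, costs zero. For an arbitrary policy in $\Gamma_D$, let $\omega$ be the joint state of the first $T$ actions and $\M_T$. The later stages define a measurement $\{E_y^\theta\}$ on $\M_T$ with outcome $b'$. Since $P_y^{\theta,[m]}\le P_y^{\theta,S}$ for every $S$, Proposition~\ref{predict} with $N=nT$ and $\eta=\delta/2$ gives
$$
\Pr(b=b')^2\le\frac{\delta^2}{8}+2^m\big(2^m\kappa^{-\delta/2}\big)^T\le\delta^2
$$
for large $\kappa$. Every stage from $2T-1$ on then costs at least $1-\delta$.
\end{proof}

We can now compare the three classes.

\begin{corollary}\label{worst}
Fix $\beta\in(0,1)$ and $\tau\ge0$. For each class, let $D=\lfloor\kappa^\tau\rfloor$ with the $\kappa$ of that class. Then
$$
\lim_{|\sX|,|\sA|\to\infty}\ \sup_{\N,\ 0\le c\le\Id,\ \rho_0}\Delta_D=
\begin{cases}
0&\text{for unconstrained policies},\\
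\beta^{\lfloor\tau\rfloor+1}&\text{for classical-state-preserving policies},\\
\beta^{2\lfloor\tau\rfloor+1}&\text{for open-loop policies}.
\end{cases}
$$
\end{corollary}

\begin{proof}
The first case is Proposition~\ref{markov}. For the others, note that $\lfloor\tau\rfloor\le\log_\kappa D\le\tau$, and that $\tau<(1-\delta)(\lfloor\tau\rfloor+1)$ for all small $\delta$. Apply Theorems~\ref{upper} and~\ref{lower}, or Theorem~\ref{open} with $T=\lfloor\tau\rfloor+1$, and let $\delta\to0$.
\end{proof}

\section{Concluding Remarks}

Dynamic programming and the existence of optimal policies survive when a constrained q-MDP controller is given a quantum memory. The conclusion that the past can be forgotten does not. For classical-state-preserving policies in large dimensions, a single model can force the controller to keep almost as many qubits as have passed through the state and the action, and classical storage cannot replace them.

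\subsection{Some Future Research Directions}
Our thresholds $d(\delta)$ are very large, and we have not determined the memory rate in small dimensions or for other algebras. The open-loop model depends on $T$, and we do not know whether one open-loop model can force linear memory growth at all horizons. It would also be useful to find mixing conditions on $\N$ under which a memory of size logarithmic in the horizon suffices.

\section{Appendix}

\subsection{Proof of Proposition~\ref{structure}}
Let $\{K_l\}$ be Kraus operators of a decision rule, and let $f\in\fA$. Omitting identity factors, and using $f^\dag,f^\dag f\in\fA$, we obtain
$$
\sum_l(fK_l-K_lf)^\dag(fK_l-K_lf)=\gamma^\dag(f^\dag f)-\gamma^\dag(f^\dag)f-f^\dag\gamma^\dag(f)+f^\dag f=0.
$$
Thus $fK_l=K_lf$ for all $l$, which is the condition in (i). Conversely, this condition gives $\gamma^\dag(f)=\sum_lK_l^\dag K_lf=f$.

For (ii), let $U=\sum_{l=1}^LK_l\otimes|l\rangle$, adding zero operators so that $L\ge\kappa\dim\M$. Let $F_1,\ldots,F_\kappa$ be a basis of the span of the maps $F\otimes|a\rangle:\H_\sX\to\H_\sX\otimes\H_\sA$ with $F\in\fA'$ and $|a\rangle\in\H_\sA$. By (i), $U=\sum_{j=1}^\kappa F_j\otimes U_j$ for some maps $U_j:\M\to\M'\otimes\rC^L$. Their ranges lie in a common subspace of dimension $\kappa\dim\M$. The isometry $U$ is a decision rule with this subspace as its output memory. Embedding the subspace in $\M'\otimes\rC^L$ and tracing out $\rC^L$ recovers $\gamma$.

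\subsection{Proof of Proposition~\ref{markov}}
If $\fA=\rC\Id$, the constant channel onto a ground state of $c$ pays the least possible cost $\lambda_{\min}(c)$ at every stage. Let $\fA\ne\rC\Id$, and fix orthonormal vectors $|0\rangle,|1\rangle\in\H_\sA$.

Suppose first that $\fA\cap\fA'$ contains a projection $P\ne0,\Id$. Choose unit vectors $|u_0\rangle$ in its range and $|u_1\rangle$ in its kernel, and let $\pi_\pm$ project onto $(|u_0\rangle\pm|u_1\rangle)/\sqrt2$. Define
\begin{gather*}
\N(\sigma)=\langle P\otimes\Id,\sigma\rangle\,\pi_++\langle(\Id-P)\otimes\Id,\sigma\rangle\,\pi_-,\qquad\rho_0=(\pi_++\pi_-)/2,\\
c=\tfrac12\big(\Id-(\pi_+-\pi_-)\otimes(|0\rangle\langle0|-|1\rangle\langle1|)\big).
\end{gather*}
For any Markov rule, $\gamma(\rho_0)$ commutes with $P\otimes\Id$, whereas $\pi_+-\pi_-$ is off-diagonal with respect to $P$. The cost is therefore $1/2$, and the next state is again $\rho_0$. With one bit of memory, the controller can measure $P$ at stage $0$, which is allowed since $P\in\fA'$. It then knows the sign of the next state and pays $0$ at stage $1$. Appending a fixed action from stage $2$ on, it pays $1/2$ at every stage other than $1$. Hence $V_2^*(\rho_0)<V_1^*(\rho_0)$.

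Otherwise, $\fA$ has trivial center. Then $\H_\sX=\H_1\otimes\H_2$ and $\fA=\cL(\H_1)\otimes\Id$, with $\dim\H_1\ge2$. Fix a qubit subspace of $\H_1$. Let $\N$ discard the state, transfer the action to $\H_1$ by a channel that maps the span of $|0\rangle,|1\rangle$ isometrically onto this subspace, and prepare a fixed state of $\H_2$. Let $\Id-c$ project $\H_1\otimes\H_\sA$ onto the corresponding Bell pair. Let $\rho_0$ be a product state that is maximally mixed on the qubit subspace. Markov rules do not act on $\H_1$, so they leave $\H_1$ and $\H_\sA$ in a product state. They pay at least $3/4$ at stage $0$ and at least $1/2$ afterwards. With one qubit of memory, the controller can send the two halves of a fresh Bell pair at stages $2k$ and $2k+1$, for every $k$. Its costs are $3/4,0,3/4,0,\ldots$. Since $3\beta/4<(1+\beta)/2$, again $V_2^*(\rho_0)<V_1^*(\rho_0)$.

\subsection{Proof of Proposition~\ref{gap}}
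Put $e_q=\|O_q\xi O_q-\xi\|$, $e^2=\sum_qe_q^2$, and $f^2=e_2^2+e_3^2$. Expand $\xi$ in the orthogonal basis of nonidentity Pauli strings. Conjugation by each $O_q$ permutes these strings up to sign. Define the type of a string to be its last letter different from $\Id$. Write $\xi=\xi_\pX+\xi_\pY+\xi_\pZ$ according to type, and let $a_\pX,a_\pY,a_\pZ$ be the norms of the three components. Put $a=(a_\pX^2+a_\pY^2)^{1/2}$.

Conjugation by $O_2$ exchanges the types $\pX$ and $\pZ$. The components of these two types in $O_2\xi O_2-\xi$ thus both have norm at least $|a_\pX-a_\pZ|$, and $2(a_\pX-a_\pZ)^2\le e_2^2$. In the same way, $2(a_\pY-a_\pZ)^2\le e_3^2$. The triangle inequality in the plane gives $|a-\sqrt2\,a_\pZ|\le f/\sqrt2$, so
\begin{equation}\label{types}
a_\pZ\le a/\sqrt2+f/2.
\end{equation}

Next, write $\xi_\pX+\xi_\pY=\xi'+\xi''$, where $\xi''$ collects the strings with $\pX$ or $\pY$ at position $N$. These are exactly the strings that anticommute with $O_4$, so $\|\xi''\|=e_4/2$. Conjugation by $O_1$ fixes $\pZ_j$ and sends $\pX_j$ to $\pZ_{j-1}\pX_j\pZ_{j+1}$, where factors outside $[N]$ are omitted. A string in $\xi'$ ends with $\pX$ or $\pY$ at some position $j<N$, so its image ends with $\pZ$ at position $j+1$. Hence the type-$\pZ$ component of $O_1\xi O_1$ has norm at least $\|\xi'\|$, and $\|\xi'\|\le a_\pZ+e_1$. Together with \eqref{types}, this gives
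$$
\big(1-1/\sqrt2\big)\,a\le e_1+f/2+e_4/2\le\sqrt{3/2}\;e.
$$
Thus $a\le4.2\,e$, and $a_\pZ\le3.5\,e$ by \eqref{types}. We conclude that $\|\xi\|^2=a^2+a_\pZ^2\le32\,e^2$.

\subsection{Proof of Proposition~\ref{predict}}
By linearity, we may assume that $\omega$ is pure, with Schmidt decomposition $\sum_k\alpha_k|r_k\rangle|\mu_k\rangle$. Let $\xi=\sum_k\alpha_k|r_k\rangle\langle r_k|$. Then $\xi\ge0$, $\|\xi\|=1$, and $(\tr\xi)^2\le D$, since there are at most $D$ terms. For an operator $E$ on $\M$, put $\tilde E=\sum_{k,l}\langle\mu_k|E|\mu_l\rangle\,|r_l\rangle\langle r_k|$. The map $E\mapsto\tilde E$ is positive, it sends $\Id$ to a projection, and $\langle P\otimes E,\omega\rangle=\tr(\xi P\xi\tilde E)$ for Hermitian $P$ and $E$.

Fix $q$ and $S$, and group the answers $y$ by their restriction $z$ to $S$. This gives a projective measurement $\{P_z\}$ and operators $F_z=\sum_{y|_S=z}\tilde E_y^q\ge0$ with $\sum_zF_z\le\Id$. As in the argument of Barnum and Knill \cite{BaKn02}, apply the Cauchy--Schwarz inequality to $\xi^{1/2}P_z\xi^{1/2}$ and $\xi^{1/2}F_z\xi^{1/2}$:
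$$
\Big(\sum_z\tr(\xi P_z\xi F_z)\Big)^2\le\sum_z\tr(\xi P_z\xi P_z)\,\sum_z\tr(\xi F_z\xi F_z)\le\Big\langle\xi,\sum_zP_z\xi P_z\Big\rangle.
$$
The last step uses $\sum_z\tr(\xi F_z\xi F_z)\le\sum_z\tr(\xi F_z\xi)\le1$.

The map $\xi\mapsto\sum_zP_z\xi P_z$ applies $\Phi_{q_i}$ to each stream $i\in S$, where $\Phi_k(\zeta)\coloneqq(\zeta+O_k\zeta O_k)/2$. Its expectation over $q$ and $S$ is $\Phi^{\otimes m}$, with
$$
\Phi\coloneqq\frac34\,\id+\frac1{16}\sum_{k=1}^4\Phi_k.
$$
By Jensen's inequality, the square of the quantity to be bounded is at most $\langle\xi,\Phi^{\otimes m}(\xi)\rangle$.

As an average of orthogonal projections, $\Phi$ is positive semidefinite for the Hilbert--Schmidt inner product. It fixes $\Id$. For traceless $\zeta$, Proposition~\ref{gap} gives
$$
\langle\zeta,\Phi(\zeta)\rangle=\|\zeta\|^2-\frac1{64}\sum_{k=1}^4\|O_k\zeta O_k-\zeta\|^2\le\lambda\|\zeta\|^2.
$$
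Decompose $\xi=\sum_{J\subset[m]}\xi_J$ orthogonally, where $\xi_J$ is traceless on each stream in $J$ and acts as the identity on the others. Each of these subspaces is invariant under $\Phi^{\otimes m}$, so
$$
\langle\xi,\Phi^{\otimes m}(\xi)\rangle\le\sum_J\lambda^{|J|}\|\xi_J\|^2.
$$
The sets with $|J|\ge\eta m$ contribute at most $\lambda^{\eta m}$. For any $J$, the orthogonal projection of $\xi$ onto the operators acting only on the streams in $J$ is $2^{-N(m-|J|)}\tr_{J^c}(\xi)\otimes\Id$. Since $\tr_{J^c}(\xi)\ge0$, we obtain
$$
\|\xi_J\|^2\le2^{-N(m-|J|)}\|\tr_{J^c}(\xi)\|^2\le2^{-N(m-|J|)}(\tr\xi)^2\le D\,2^{-N(m-|J|)}.
$$
There are at most $2^m$ sets with $|J|<\eta m$, so they contribute at most $2^mD\,2^{-(1-\eta)mN}$. This completes the proof.

\end{document}
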